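# The Exact Power of Goodness-of-Fit Tests on Mixed Event Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Event data are often recorded only after many sources have been pooled, and mixing sequences has been proposed as a way to test generative models. We determine how much of a model's mismatch survives mixing. We observe the unlabeled mixture of $n$ independent sources for a time $T$, which may grow like any power of $n$. The model and the ground truth are arbitrary point processes with fading memory and with intensities bounded above and below. Uniformly over stationary pairs, the best level-$\alpha$ test has power $\Phi(d-z_\alpha)+o(1)$. Here $d^2=\sum_j n^{2-j}\|\Delta_j\|_*^2/j!$, where $\Delta_j$ is the difference of the $j$-th factorial cumulants and $\|\cdot\|_*$ is a whitened $L^2$ norm. A mismatch that first appears at order $k\ge3$ is therefore detectable with vanishing error if and only if $T/n^{k-2}\to\infty$. We find the exact power at the threshold, and we give one test that attains the threshold against every fixed stationary alternative. Every order $k$ occurs, so no polynomial recording length suffices in general.

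## 1 Introduction

Self-exciting point processes (Hawkes, 1971) are a standard description of earthquakes, crime reports and spike trains. They now compete with flexible generative models such as the neural Hawkes process (Mei and Eisner, 2017). None of these is expected to be exactly right. One therefore wants a measure of goodness-of-fit (GOF) that assumes no parametric form for either the model or the truth.

Wei et al. (2021) build such a measure by *mixing*, that is, superposing, real and synthetic sequences and computing a score statistic on the result. This is natural for Hawkes processes with a common triggering function, because their mixture is again such a process. Their concern, however, is with mismatched models, and this raises a basic question: *which discrepancies between a generative model and the truth survive mixing, and how well can the best test see them?* The question is unavoidable when sources are not recorded, as with the calls from the residents of a police beat or the spikes of a pool of neurons.

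Two obstacles stand in the way. (1) The likelihood of a mixture is a sum over all assignments of events to sources, so the optimal test is not accessible directly. (2) Approximation theorems for superpositions work on a fixed window. The discrepancies of interest become visible only on windows whose length is a power of the number of sources.

**Contribution.** We answer the question for a nonparametric class of models.

1. We show that the log-likelihood ratio of two mixtures is asymptotically an explicit polynomial statistic with a Gaussian limit (Theorem 1). This gives the exact power of the best test, for any polynomial recording length and for models that may vary with $n$.
2. We derive the sharp threshold $T\asymp n^{k-2}$ at every order $k\ge3$, with its constant. An omnibus test attains the threshold without knowing $k$ (Theorem 2).
3. We show that every order occurs among stationary models (Proposition 1).

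Wei et al. call for a common space in which models from different families can be compared. For heavily mixed data, Theorem 1 identifies that space and its metric. A model is represented by its cumulants, and order $j$ has weight $n^{2-j}/j!$.

**Related Work.** Inference from pooled events goes back to Cox and Smith (1954). Superpositions of sparse processes are nearly Poisson (Grigelionis, 1963), but this fails without sparsity (Lindner, 2006). Cong et al. (2019) approximate i.i.d. superpositions on a fixed space in a Wasserstein metric, which does not control tests. Xu et al. (2018) study estimation from superposed Hawkes processes.

Higher cumulants are a familiar diagnostic. See Hinich (1982) for normalized bispectra, Staude et al. (2010) for pooled spike counts, and Achab et al. (2018) for Hawkes networks. Jung and Lee (2026) and Kresin et al. (2026) use third-order statistics to separate point processes that share a spectrum. These works study particular statistics and do not bound the power of all tests on a mixture.

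The closest precedent for our weights is finite-dimensional. For sums of $n$ real variables whose first non-Gaussian standardized cumulant is $\gamma_k$, Bobkov et al. (2013) show, under regularity conditions, that the relative entropy to the Gaussian is asymptotic to $\gamma_k^2n^{2-k}/(2\,k!)$. A related moment hierarchy governs multi-reference alignment (Bandeira et al., 2020). Our observation is instead a single dependent, infinite-dimensional record that grows with $n$.

The proof borrows Lindeberg's replacement method, cumulant expansions in the spirit of Barbour (1986), and Appell polynomials (Albeverio et al., 1996). Lemma 5 extends a projection argument of Johnson and Barron (2004); see also Johnson (2019). Lemma 1 uses the coupling of Brémaud and Massoulié (1996) and the idea of deriving Poincaré inequalities from couplings (Chazottes et al., 2011). The main new step is to replace a source one time unit at a time while cancelling the effect of the splice to high order (Appendix D.1).

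## 2 Problem set-up

### 2.1 Mathematical background

A configuration $x$ is a locally finite counting measure, and $x_{<t}$ is its history before $t$. A conditional intensity $\lambda(t|x)$ is a measurable function that depends on $x$ only through $x_{<t}$.

**Definition 1 (Fading memory).** Fix $0<\lambda_-\le1\le\lambda_+$, $q>1$, and a bounded nonincreasing function $\omega\ge0$ with $\int_0^\infty(1+r)^q\omega(r)\,dr<\infty$. The class $\mathcal F$ consists of the laws of simple point processes on $\mathbb R$ that have an intensity satisfying
$$\lambda_-\le\lambda(t|x)\le\lambda_+,\qquad |\lambda(t|x)-\lambda(t|x')|\le\omega(r)\ \text{ whenever } x=x' \text{ on }(t-r,t).$$

We observe processes on $[0,T)$, where $T$ is a positive integer. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2([0,T)^j)$. For a symmetric kernel $w$ of order $j\ge2$, let $\|w\|_{\rm op}$ be its largest norm as an integral operator from $L^2([0,T)^i)$ to $L^2([0,T)^{j-i})$, over $0<i<j$.

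A process with law $P\in\mathcal F$ can be realized as a subset of a Poisson process of rate $\lambda_+$. Its factorial moment densities are therefore bounded by $\lambda_+^j$, and they determine $P$. Its generating functional and its factorial cumulant densities $\kappa_j^P$ are related by the formal series
$$G_P(h)=\mathbb E\prod_{t\in X\cap[0,T)}(1+h(t)),\qquad \log G_P(h)=\sum_{j\ge1}\frac{\langle\kappa_j^P,h^{\otimes j}\rangle}{j!}.$$
The covariance operator $\Sigma_P$ is defined by $\operatorname{Var}\int h\,dX=\langle h,\Sigma_Ph\rangle$. It is multiplication by $\kappa_1^P$ plus the integral operator with kernel $\kappa_2^P$.

We write $D_tu(x)=u(x+\delta_t)-u(x)$. The symmetric kernel $(t_1,\dots,t_j)\mapsto D_{t_1}\cdots D_{t_j}u(x)$ is denoted by $D^ju(x)$.

### 2.2 Problem formulation

Let $Q\in\mathcal F$ be the generative model and $P\in\mathcal F$ the ground truth. Take independent sources $X_1,\dots,X_n$, of which $r$ have law $P$ and $n-r$ have law $Q$. Let $\mathbb P_r$ be the law on $[0,T)$ of the mixture
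$$S=X_1+\dots+X_n,$$
and let $\mathbb E_r$ be the corresponding expectation. These laws are equivalent, since each is equivalent to a Poisson law. We test
$$H_0:S\sim\mathbb P_0\qquad\text{versus}\qquad H_1:S\sim\mathbb P_n.$$
Intermediate values of $r$ describe mixtures of real and synthetic sequences, and Theorem 1 covers them too. Put
$$\Delta_j=\kappa_j^P-\kappa_j^Q,\qquad \eta_n=\|\Delta_1\|_\infty+\|\Delta_2\|_{\rm op}.$$

**Remark 1 (Scope).** No smoothness or stationarity is assumed. For suitable constants, $\mathcal F$ contains any neural model with a finite time window and an output bounded above and below. It likewise contains Hawkes processes with a positive constant background, a compactly supported kernel and a cap on the intensity. Independent short sequences, each started empty, are covered by concatenating them. Uncapped linear Hawkes processes are not in $\mathcal F$.

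**Remark 2 (Labels).** The statistic of Wei et al. mixes two sequences and still uses their labels. Our results concern the information that remains when $n$ is large and the labels are absent.

## 3 Proposed goodness-of-fit test

**Step 1: Mix the sequences.** Generating functionals multiply under mixing. With $\Delta(h)=\sum_j\langle\Delta_j,h^{\otimes j}\rangle/j!$, we have
$$G_{\mathbb P_r}=G_P^{\,r}G_Q^{\,n-r}=G_Q^{\,n}\,e^{r\Delta}.\tag{1}$$

**Step 2: Count tuples of events and center them.** For a law $B$ with bounded factorial moment densities, define the Appell polynomials $A_j^B$ by
$$\frac{\prod_{t\in x}(1+h(t))}{G_B(h)}=\sum_{j\ge0}A_j^B(h^{\otimes j})(x),\tag{2}$$
where the $j$-th term has degree $j$ in $h$. Expanding (2) writes $A^B_j$ as a finite combination of sums over distinct events and Lebesgue integrals. This defines $A_j^B(w)$ for every symmetric $w\in L^2([0,T)^j)$, linearly and continuously in $w$.

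We abbreviate $A_j^{\mathbb P_r}$ to $A_j^r$. For example, $A_1^0(w)=\sum_{t\in S}w(t)-n\langle w,\kappa_1^Q\rangle$. The statistic $A_j^0(w)$ uses only the data and the first $j$ cumulants of the model.

**Step 3: Compute the statistic.** Fix an integer $J\ge2$.

**Definition 2 (Score and discrepancy).** Let $w_j=n^{1-j}(\Sigma_Q^{-1})^{\otimes j}\Delta_j$, and set
$$Z=\sum_{j=1}^JA_j^0(w_j),\qquad d_n^2=\sum_{j=1}^J\frac{n^{2-j}}{j!}\big\langle\Delta_j,(\Sigma_Q^{-1})^{\otimes j}\Delta_j\big\rangle .$$
The *directed test* rejects when $Z>z_\alpha d_n$, where $z_\alpha=\Phi^{-1}(1-\alpha)$ and $\Phi$ is the standard normal distribution function.

When the alternative is unknown, we use histogram bins in the lags at all orders. Enumerate the pairs $(j_i,\mathcal B_i)$, $i\ge1$, where $j_i\ge1$ and $\mathcal B_i\subset\mathbb R^{j_i-1}$ is a bounded box with rational corners. Let $v_i$ be the symmetrization of the indicator that $(t_1-t_{j_i},\dots,t_{j_i-1}-t_{j_i})\in\mathcal B_i$. For $j_i=1$, let $v_i=1$.

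**Definition 3 (Omnibus statistic).** With $0/0=0$, set
$$\mathrm{GS}_\infty=\sum_{i\ge1}2^{-i}\,\frac{A^0_{j_i}(v_i)^2}{\mathbb E_0\,A^0_{j_i}(v_i)^2}.$$
The *omnibus test* rejects when $\mathrm{GS}_\infty>1/\alpha$.

By Markov's inequality, the omnibus test has level $\alpha$ for all $n$ and $T$.

## 4 Theoretical Analysis

Limits are taken as $n\to\infty$. Constants $C$ may depend on $\mathcal F$, on the orders involved, and on a bound for $d_n$ when one is assumed. Unless a pair of models is fixed, they do not otherwise depend on $n,T,P,Q$. Proofs are in the appendices.

We begin with the properties of a single source. Let $P_I$ be the restriction of $P$ to $I$, and let $\Pi$ be the unit-rate Poisson law.

**Lemma 1 (One source).** *Let $P\in\mathcal F$ and let $I$ be a bounded interval.*

*(a) For $u\in L^2(P_I)$, $\ \operatorname{Var}u\le C\int_I\mathbb E(D_tu)^2dt$.*

*(b) For bounded $u$ depending only on events in $I$, $\ \int_I(\mathbb ED_tu)^2dt\le C\operatorname{Var}u$.*

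*(c) Split $I$ into consecutive intervals $I_-,I_0,I_+$, with $|I_0|=1$ and $I_\pm$ possibly empty. The density of $P_I$ with respect to $P_{I_-}\otimes\Pi_{I_0}\otimes P_{I_+}$ has second moment at most $C$.*

*(d) For almost every $s$, $\ \int_0^\infty(1+r)^q|\kappa_2^P(s,s+r)|\,dr\le C$.*

*Moreover, the spectrum of $\Sigma_P$ lies in $[1/C,C]$.*

The next lemma describes the effect of changing one source on every bounded statistic at once.

**Lemma 2 (Replacing one source).** *Suppose that $T=o(n^{J-1})$, that $d_n$ is bounded, and that $\eta_n\to0$. Then $\max_r\mathbb E_rZ^2\le C$, and*
$$\max_{0\le r<n}\ \sup_{|g|\le1}\ \Big|\,n(\mathbb E_{r+1}g-\mathbb E_rg)-\mathbb E_r\big[g\,(Z-\tfrac rnd_n^2)\big]\Big|\to0 .$$

**Theorem 1 (Likelihood ratio and optimal power).** *Let $P,Q\in\mathcal F$ and $T=o(n^{J-1})$ depend arbitrarily on $n$.*

*(i) If $d_n\to\infty$, then $d_{\rm TV}(\mathbb P_n,\mathbb P_0)\to1$.*

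*(ii) If $d_n\to d<\infty$ and $\eta_n\to0$, then $Z\Rightarrow N(0,d^2)$ under $\mathbb P_0$. Moreover, whenever $r/n\to\theta$,*
$$\log\frac{d\mathbb P_r}{d\mathbb P_0}=\theta Z-\frac{\theta^2d^2}{2}+o_{\mathbb P_0}(1).$$

*(iii) Suppose either that $\eta_n\to0$, or that $P,Q$ are stationary and $T\to\infty$. Then the most powerful level-$\alpha$ test of $H_0$ against $H_1$ has power*
$$\Phi(d_n-z_\alpha)+o(1),$$
*and $d_{\rm TV}(\mathbb P_n,\mathbb P_0)=2\Phi(d_n/2)-1+o(1)$. If $d_n\to d\in(0,\infty)$, the directed test has asymptotic level $\alpha$ and attains this power.*

Since $J$ is arbitrary, the theorem covers every polynomial recording length. Mismatches of different orders add in quadrature, and each further order costs a factor $n$.

Now fix stationary laws $P\ne Q$ in $\mathcal F$. The *order of the mismatch* is the first $k$ at which their cumulants on $\mathbb R$ differ. Write
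$$\Delta_k(t_1,\dots,t_k)=\Delta^\circ(t_1-t_k,\dots,t_{k-1}-t_k),\qquad \kappa^Q_2(s,t)=c(t-s).$$
Let $f=\kappa_1^Q+\hat c$ be the spectral density of the model, where $\hat c(\xi)=\int e^{-i\xi t}c(t)\,dt$.

**Theorem 2 (Detection threshold).** *Let the mismatch have order $k$, and let $T\to\infty$.*

*(i) If $k\ge3$ and $T/n^{k-2}\to\tau<\infty$, the power of the most powerful level-$\alpha$ test converges to $\Phi(\sigma\sqrt\tau-z_\alpha)$, where*
$$\sigma^2=\frac{1}{k!\,(2\pi)^{k-1}}\int_{\mathbb R^{k-1}}\frac{|\widehat{\Delta^\circ}(\xi)|^2\,d\xi}{f(\xi_1)\cdots f(\xi_{k-1})\,f(\xi_1+\dots+\xi_{k-1})}\in(0,\infty).$$

*(ii) If $k\ge1$ and $T/n^{k-2}\to\infty$, the power of the omnibus test tends to one.*

**Remark 3.** The omnibus test is thus consistent against a fixed stationary alternative whenever any test is, including a test that knows the alternative. We do not claim that it attains the constant in (i).

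## 5 Examples

**A Poisson model.** Let $Q=\Pi$ and $k\ge3$. Let $P$ consist of independent unit blocks. Each block has $N$ uniformly placed events, where
$$\Pr(N=i)=e^{-1}/i!+\zeta(-1)^{k-i}\tbinom ki.$$
For small $\zeta$, the density of a block with respect to $\Pi$ lies in $[1/2,3/2]$. The intensity is a ratio of two conditional expectations of this density, so it lies in $[1/3,3]$ and has memory one. A block has generating functional $e^H+\zeta H^k$, where $H$ is the integral of $h$ over the block. Taking $J=k$ gives
$$d_n^2=k!\,\zeta^2\,T\,n^{2-k}.$$
For $k=5$, no test detects the departure from Poisson when $T=o(n^3)$.

**Stationary models of every order.**

**Proposition 1.** *Every stationary finite-state Markov-modulated Poisson process with positive event rates and positive switching rates has fading memory. For every $k\ge3$, two such processes have a mismatch of order exactly $k$.*

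Consequently, for every exponent $p$ there are two fixed, distinct stationary models whose mixtures are asymptotically indistinguishable when $T\le n^p$.

**The direction of time.** The time reversal of a process in Proposition 1 is another such process, with the same mean and covariance. By Theorem 2, no test can recover the direction of time from the mixture when $T=o(n)$.

## Appendix A. Properties of one source: proof of Lemma 1

For a history $x$ on $(-\infty,s]$, let $P_{s,x}$ be the law obtained by continuing $x$ with intensity $\lambda$, and let $\mathbb E_{s,x}$ be its expectation. It is constructed by thinning a Poisson process on $(s,\infty)\times[0,\lambda_+]$. It is the conditional law of $X$ given the past, including at event times.

We use the likelihood formula, the martingale representation theorem and the compensation formula for point processes (Brémaud, 1981). The last states that, for $F\ge0$,
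$$\mathbb E\sum_{t\in X}F(t,X)=\int\mathbb E\big[\lambda(t|X)\,\mathbb E_{t,X_{<t}+\delta_t}F(t,\cdot)\big]dt.\tag{3}$$

**Likelihood ratios.** Let $\rho$ be the density of $P_{s,x'}$ with respect to $P_{s,x}$, both restricted to $(s,s')$. Along a common continuation, the two intensities satisfy $|\lambda'_t-\lambda_t|\le\omega(t-s)$. For $p\ge1$, the variable $\rho^p$ is a mean-one likelihood ratio multiplied by
$$\exp\int_s^{s'}\big((\lambda_t')^{p}\lambda_t^{1-p}-p\lambda'_t+(p-1)\lambda_t\big)dt.$$
The integrand is at most $C_p\,\omega(t-s)$. Hence, uniformly in $s,s',x,x'$,
$$\mathbb E_{s,x}\,\rho^p\le C_p.\tag{4}$$

**Coupling.** Build $Y\sim P_{s,x}$ and $Y'\sim P_{s,x'}$ from the same Poisson process. Put $\tau_0=s$, and let $\tau_1<\tau_2<\cdots$ be the later times that belong to exactly one of them. These times have intensity $\nu_t=|\lambda(t|Y)-\lambda(t|Y')|$, and $\nu_t\le\omega(t-\tau_i)$ on $(\tau_i,\tau_{i+1}]$.

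Given the past at $\tau_i<\infty$, the next gap is finite with probability at most $\vartheta=1-e^{-\int\omega}<1$, and its density is at most $\omega$. Convexity of $r\mapsto r^q$ then gives
$$\mathbb E[(1+\tau_i-s)^q;\ \tau_i<\infty]\le i^q\,\vartheta^{i-1}\int_0^\infty(1+r)^q\omega(r)\,dr.$$
Summing over $i\ge1$,
$$\int_s^\infty(1+t-s)^q\,\mathbb E\nu_t\,dt\le C.\tag{5}$$

**Representation.** Let $u$ be bounded and depend only on events in $I$. Put
$$\varphi_t(x)=\mathbb E_{t,x_{<t}+\delta_t}u-\mathbb E_{t,x_{<t}}u.$$
By (5), $\mathbb E[u|X_{\le s}]\to\mathbb Eu$ uniformly as $s\to-\infty$. Martingale representation therefore gives
$$u-\mathbb E[u|X_{\le s}]=\int_s^\infty\varphi_t\,\big(dX_t-\lambda(t|X)dt\big),\qquad \operatorname{Var}u=\int_{\mathbb R}\mathbb E[\varphi_t^2\,\lambda(t|X)]\,dt.\tag{6}$$

**Proof of (a).** Truncation decreases $|D_tu|$, so we may assume that $u$ is bounded. Couple the continuations $Y$ of $x_{<t}$ and $Y'$ of $x_{<t}+\delta_t$, with $\tau_0=t$. Removing the disagreements from left to right gives
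$$|u(Y')-u(Y)|\le\sum_{i\ge0:\ \tau_i<\infty}\big|D_{\tau_i}u(Y_{<\tau_i}+Y'_{>\tau_i})\big|.$$
Let $V_s(y)=\mathbb E_{s,y_{<s}}(D_su)^2$. Given the joint past up to $\tau_i$, the process $Y'_{>\tau_i}$ is the continuation of some history. By (4) and Cauchy–Schwarz, the $i$-th term has conditional mean at most $CV_{\tau_i}(Y)^{1/2}$. Thus
$$|\varphi_t(x)|\le CV_t(x)^{1/2}+C\int_t^\infty\mathbb E\big[\nu_sV_s(Y)^{1/2}\big]ds.$$
Apply Cauchy–Schwarz with weight $(1+s-t)^q$, using (5) and $\nu_s\le\lambda_+$. Averaging over $x\sim P$ gives
$$\mathbb E\varphi_t^2\le C\,\mathbb E(D_tu)^2+C\int_t^\infty(1+s-t)^{-q}\,\mathbb E(D_su)^2ds.$$
Integrate over $t$ and use (6).

**Proof of (b).** Let $F\ge0$ depend on $X_{<s}$, and let $I'$ be a unit interval before $s$. We first show that
$$\int_{I'}\big(\mathbb EF(X+\delta_t)\big)^2dt\le C\,\mathbb EF(X)^2.\tag{7}$$
Let $\rho_t$ be the density on $(t,s)$ of the continuation of $X_{<t}$ with respect to that of $X_{<t}+\delta_t$. For $v\ge0$, formula (3) gives
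$$\int_{I'}v(t)\,\mathbb EF(X+\delta_t)\,dt=\mathbb E\Big[F(X)\sum_{t\in X\cap I'}\frac{v(t)\rho_t}{\lambda(t|X)}\Big].$$
The square of the sum is at most $\lambda_-^{-2}\sum_{t\in X\cap I'}v(t)^2\rho_t^2\,X(I')$. By (3), (4) and Poisson domination, this has mean at most $C\int v^2$. Duality proves (7). In particular, an almost sure identity remains true at $X+\delta_t$ for almost every $t$.

Evaluate the first identity in (6), with $s$ before $I$, at $X+\delta_t$ and at $X$. Taking means gives, for almost every $t\in I$,
$$\mathbb ED_tu=\mathbb E\varphi_t-\int_t^\infty\mathbb E\big[\varphi_s(X+\delta_t)\{\lambda(s|X+\delta_t)-\lambda(s|X)\}\big]ds.$$
Consequently
$$(\mathbb ED_tu)^2\le2\,\mathbb E\varphi_t^2+C\int_t^\infty\omega(s-t)\big(\mathbb E|\varphi_s(X+\delta_t)|\big)^2ds.$$
Integrate over $t$, applying (7) on the intervals $[s-l-1,s-l)$ for $l\ge0$. Since $\sum_l\omega(l)<\infty$, the result is at most $C\int\mathbb E\varphi_s^2\,ds\le C\operatorname{Var}u$.

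**Proof of (c).** Given $X_{I_-}$, the density of $X_{I_0}$ with respect to $\Pi_{I_0}$ is at most $e\lambda_+^{X(I_0)}$, which has bounded second moment. Both $P_{I_+}$ and the conditional law of $X_{I_+}$ given $X_{I_-\cup I_0}$ are mixtures of continuations. The map $(\mu,\mu')\mapsto\int(d\mu/d\mu')^2d\mu'$ is jointly convex, so (4) bounds it for this pair. Multiply the two bounds.

**Proof of (d).** By (3),
$$\kappa_2^P(s,s+r)=\mathbb E\Big[\lambda(s|X)\big\{\mathbb E_{s,X_{<s}+\delta_s}\lambda(s+r|\cdot)-\mathbb E\lambda(s+r|X)\big\}\Big].$$
The last expectation is an average over continuations from time $s$, so (5) applies.

Finally, apply (a) to $u=\int h\,dX$ and (b) to its truncations. Since $D_tu=h(t)$, we get $\|h\|^2/C\le\langle h,\Sigma_Ph\rangle\le C\|h\|^2$. ∎

## Appendix B. Cumulant expansions

For a formal series $\gamma$, write $\gamma(h)=\sum_j\langle\gamma_j,h^{\otimes j}\rangle$ with $\gamma_j$ symmetric. Multiplying series corresponds to taking symmetrized tensor products of coefficients, and $\|\mathrm{sym}(\beta\otimes\gamma)\|\le\|\beta\|\|\gamma\|$.

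**Lemma 3.** *Let $B,B'$ be laws on $[0,T)$ with bounded factorial moment densities. Suppose that $B$ satisfies the inequality of Lemma 1(a) and that $\|dB'/dB\|_{L^2(B)}\le C$. Put $\gamma=G_{B'}/G_B$. Then*
$$\|A_j^B(w)\|_{L^2(B)}\le C\|w\|,\qquad\|\gamma_j\|\le C,$$
*and, for bounded $v$ and fixed $M$,*
$$\Big|\mathbb E_{B'}v-\sum_{j=0}^M\langle\gamma_j,\mathbb E_BD^jv\rangle\Big|\le C\sup_x\|D^{M+1}v(x)\|.$$

*Proof.* For $j\ge1$, (2) gives
$$\mathbb E_BA_j^B(w)=0,\qquad D_tA_j^B(w)=A^B_{j-1}(w(t,\cdot)),\qquad\mathbb E_{B'}A_j^B(w)=\langle\gamma_j,w\rangle.$$
These hold first for $w=h^{\otimes j}$, and then for all symmetric $w$ by linearity and continuity. The first two identities and $j$ applications of the Poincaré inequality (a) bound $A_j^B(w)$. The third identity and Cauchy–Schwarz bound $\gamma_j$.

Now let $v^*=v-\sum_{j\le M}A_j^B(\mathbb E_BD^jv)$. Then $\mathbb E_BD^jv^*=0$ for $0\le j\le M$, and $D^{M+1}v^*=D^{M+1}v$. Applying the Poincaré inequality $M+1$ times gives
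$$\|v^*\|_{L^2(B)}\le C\sup_x\|D^{M+1}v(x)\|.$$
The quantity to be bounded is $|\mathbb E_{B'}v^*|\le C\|v^*\|_{L^2(B)}$. ∎

The Poincaré inequality tensorizes. Hence $B$ may be any product, over disjoint intervals, of restrictions of laws in $\mathcal F$. Note that $\Pi\in\mathcal F$.

**Lemma 4.** *Let $P\in\mathcal F$. For an integer $0\le t<T$, let $\kappa_j^{[t]}$ be $\kappa_j^P$ restricted to the tuples that lie neither entirely in $[0,t)$ nor entirely in $[t+1,T)$. Then*
$$\|\kappa_j^{[t]}\|\le C,\qquad\|\kappa_j^P\|\le C\sqrt T,\qquad\|\kappa_j^P\|_{\rm op}\le C\log(2T)\quad(j\ge2).$$

*Proof.* Take $B=P_{[0,t)}\otimes\Pi_{[t,t+1)}\otimes P_{[t+1,T)}$. By Lemmas 1(c) and 3, the coefficients of $G_P/G_B$ are bounded, and hence so are those of its logarithm. That logarithm is
$$\sum_j\frac{\langle\kappa_j^{[t]},h^{\otimes j}\rangle}{j!}-\int_t^{t+1}h.$$
This proves the first bound. Every tuple is retained for some $t$, which gives the second.

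For the third, split the coordinates into two nonempty groups containing $t_1$ and $t_j$ respectively. Let $m_{ab}$ be the $L^2$ norm of $\kappa_j^P$ on the set $\{t_1\in[a,a+1),\ t_j\in[b,b+1)\}$. The operator norm of the kernel is at most that of the symmetric matrix $(m_{ab})$. The first bound gives $\sum_{a\le t\le b}m_{ab}^2\le C$ for every $t$. In particular, the diagonal is bounded.

Assign each pair $a<b$ to the smallest dyadic interval of integers that contains both. Then $a$ is in its left half and $b$ is in its right half. At each of the $O(\log 2T)$ scales we obtain a block-diagonal matrix whose blocks have Hilbert–Schmidt norm at most $C$. Sum over the scales. ∎

## Appendix C. Functions of a mixed sequence

Here $\|\cdot\|_2$ is the $L^2$ norm under the joint law of the sources.

**Lemma 5.** *Fix $j\ge1$ and let $n\ge2j$. For $0\le r\le n$, symmetric $w$, and $|g|\le1$:*

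*(a) $\|\mathbb E_rD^jg\|\le Cn^{-j/2}$.*

*(b) $\|A_j^r(w)\|_2\le Cn^{j/2}\|w\|$.*

*(c) $\displaystyle\Big|\mathbb E_r[gA_j^r(w)]-\frac{n^j}{j!}\langle\Sigma_Q^{\otimes j}w,\mathbb E_rD^jg\rangle\Big|\le C(\eta_n+n^{-1/2})\,n^{j/2}\|w\|.$*

*Proof.* Let $\mathsf E^i$ denote integration over $X_i$. For $I\subset\{1,\dots,n\}$, the Hoeffding components
$$g_I=\prod_{i\in I}(1-\mathsf E^i)\prod_{i\notin I}\mathsf E^i\,g(S)$$
are orthogonal, and $\sum_I\|g_I\|_2^2\le1$. Define
$$(K_iu)(t)=\mathbb ED_tu(X_i),\qquad\ell_ih=\int h\,dX_i-\mathbb E\int h\,dX_i.$$
By Lemma 1, these extend to uniformly bounded operators between $L^2(X_i)$ and $L^2[0,T)$. Write $K_I$ and $\ell_I$ for their tensor products over $i\in I$.

*(a)* Put $a_j=\mathbb E_rD^jg$. Each $K_i$ annihilates constants, and adding an event to any source adds it to $S$. Therefore
$$K_Ig_I=a_j\quad\text{whenever }|I|=j.\tag{8}$$
It follows that $\binom nj\|a_j\|^2\le C$.

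*(b)* The left side of (2) factorizes over the sources. If $A^{(i)}$ denotes the Appell polynomials of source $i$, then
$$A_j^r(w)=\sum_{j_1+\dots+j_n=j}\Big(\bigotimes_iA^{(i)}_{j_i}\Big)(w).$$
Each term has norm at most $C\|w\|$ by Lemma 3. Terms with different supports $\{i:j_i>0\}$ are orthogonal, and each support carries boundedly many terms. There are $O(n^{j-1})$ supports of size less than $j$. Hence
$$\Big\|A_j^r(w)-\sum_{|I|=j}\ell_Iw\Big\|_2\le Cn^{(j-1)/2}\|w\|.\tag{9}$$
Counting the supports of size $j$ as well proves (b).

*(c)* Take $|I|=j$, $l\in I$ and $i\notin I$. Freeze the sources in $I\setminus\{l\}$. There is then a bounded function $\psi$ such that
$$g_I=(1-\mathsf E^l)\mathsf E^i\,\psi(X_l+X_i),\qquad g_{I\cup\{i\}}=(1-\mathsf E^l)(1-\mathsf E^i)\,\psi(X_l+X_i).$$
Writing $D^{(l)}$ for the difference operator in source $l$, we obtain
$$D^{(l)}(1-\ell_lK_l)g_I=(1-\mathsf E^l)\mathsf E^i\,(D\psi)(X_l+X_i)=K_i\,g_{I\cup\{i\}}.$$
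The function $(1-\ell_lK_l)g_I$ is centered in $X_l$. Parts (a) and (b) of Lemma 1 therefore give
$$\|(1-\ell_lK_l)g_I\|_2\le C\|g_{I\cup\{i\}}\|_2.$$
Telescope over $l\in I$ and use (8) to get $\|g_I-\ell_Ia_j\|_2\le C\|g_{I\cup\{i\}}\|_2$. Squaring, averaging over $i\notin I$ and summing over $I$ gives
$$\sum_{|I|=j}\|g_I-\ell_Ia_j\|_2^2\le C/n.$$
Together with (9) and Cauchy–Schwarz, this yields
$$\mathbb E_r[gA_j^r(w)]=\sum_{|I|=j}\Big\langle\Big(\bigotimes_{i\in I}\Sigma_i\Big)w,\ a_j\Big\rangle+O\big(n^{(j-1)/2}\|w\|\big),$$
where $\Sigma_i$ is the covariance operator of source $i$. Each $\Sigma_i$ is within $\eta_n$ of $\Sigma_Q$ in operator norm, and $\binom nj=n^j/j!+O(n^{j-1})$. Part (a) completes the proof. ∎

We also need to change the centering. Let $w\lrcorner\beta$ be the kernel obtained by integrating $w$ against $\beta$ in as many coordinates as $\beta$ has. Equations (1) and (2) give
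$$A_j^0(w)=\sum_{i=0}^jA_{j-i}^r\big(w\lrcorner(e^{r\Delta})_i\big).\tag{10}$$
The term $i=j$ is the constant $\langle w,(e^{r\Delta})_j\rangle$.

## Appendix D. Asymptotic properties of the tests

### D.1 Proof of Lemma 2

Boundedness of $d_n$, together with Lemmas 1 and 4, gives
$$\|\Delta_j\|\le Cn^{j/2-1}\ \ (j\le J),\qquad\|\Delta_j\|\le C\sqrt T=o(n^{(J-1)/2})\ \ (j>J).\tag{11}$$
All estimates below are uniform in $r$ and in $|g|\le1$.

**Step 1: Change one source, one time unit at a time.** We prove that
$$\mathbb E_{r+1}g-\mathbb E_rg=\sum_{j=1}^J\frac{\langle\Delta_j,\mathbb E_rD^jg\rangle}{j!}+o(1/n).\tag{12}$$
Set
$$M=J(J+1)-1,\qquad\varepsilon=n^{-1/2},\qquad R=\varepsilon\,n^{1/(J+1)}\le1.$$
Let $S'$ be the mixture of the $n-1$ unchanged sources, and put $u(x)=\mathbb Eg(x+S')$. The left side of (12) is $\mathbb E_Pu-\mathbb E_Qu$, and $\mathbb E_QD^ju=\mathbb E_rD^jg$. Lemma 5(a), applied to $g(x+\cdot)$ and $n-1$ sources, gives
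$$\sup_x\|D^ju(x)\|\le C\varepsilon^j,\qquad 0\le j\le2M+1.\tag{13}$$

In this step all series are truncated at degree $M$. For $\varrho>0$, the norm $|\beta|_\varrho=\sum_{j\le M}\varrho^j\|\beta_j\|$ is submultiplicative. Let $\beta(D)u=\sum_{j\le M}\langle\beta_j,D^ju\rangle$. For integers $s$ and $t$, define
$$H_s=P_{[0,s)}\otimes Q_{[s,T)},\qquad B_t=P_{[0,t)}\otimes\Pi_{[t,t+1)}\otimes Q_{[t+1,T)},\qquad\beta^s=G_P/G_{H_s}.$$
The operator $\beta^s(D)$ corrects both for the splice at $s$ and for the part of the source not yet replaced.

The $j$-th coefficient of $\log\beta^s$ equals $\kappa_j^P/j!$ on tuples that straddle $s$. It equals $\Delta_j/j!$ on tuples in $[s,T)$ and vanishes elsewhere. By Lemma 4, its norm is at most $C+\|\Delta_j\|$.

Next, (11) gives $R^j\|\Delta_j\|\le C$ for every $j\le M$. For $j\le J$ the left side is at most $Cn^{j/(J+1)-1}$. For $j>J$ we use $R^j\le R^{J+1}=n^{-(J-1)/2}$. Exponentiating, we conclude that
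$$|\beta^s|_R\le C.$$

Let $s\in\{t,t+1\}$ and $\gamma=G_{H_s}/G_{B_t}$. By Lemma 1(c), Lemma 3 applies with $B=B_t$ and $B'=H_s$. In particular $|\gamma|_R\le C$. The function $v=\beta^s(D)u$ is bounded, and (13) gives $\|D^{M+1}v(x)\|\le C\varepsilon^{M+1}$. Hence
$$\mathbb E_{H_s}\,\beta^s(D)u=\mathbb E_{B_t}\,\gamma(D)\beta^s(D)u+O(\varepsilon^{M+1}).$$
The difference between $\gamma(D)\beta^s(D)u$ and $(\gamma\beta^s)(D)u$ consists of terms of total degree greater than $M$. By (13), it is at most
$$C(\varepsilon/R)^{M+1}|\gamma|_R\,|\beta^s|_R\le Cn^{-J}.$$
Also $\varepsilon^{M+1}\le n^{-J}$. The product $\gamma\beta^s=G_P/G_{B_t}$ is the same for both values of $s$, so
$$\mathbb E_{H_{t+1}}\,\beta^{t+1}(D)u-\mathbb E_{H_t}\,\beta^t(D)u=O(n^{-J}).$$
Sum over $0\le t<T$. Since $\beta^T=1$, $\beta^0=e^\Delta$ and $Tn^{-J}=o(1/n)$, we get
$$\mathbb E_Pu=\mathbb E_Q\,(e^\Delta)(D)u+o(1/n).$$
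By (11), $|\Delta|_\varepsilon=O(1/n)$, and the degrees above $J$ contribute $o(1/n)$ to this norm. Moreover $|e^\Delta-1-\Delta|_\varepsilon=O(n^{-2})$. With (13), this proves (12).

**Step 2: Identify the score.** By (11), $\|w_j\|\le Cn^{-j/2}$. Let $Z_r=\sum_{j=1}^JA_j^r(w_j)$. Lemma 5(b) gives $\|Z_r\|_2\le C$. Since $n^j\Sigma_Q^{\otimes j}w_j=n\Delta_j$, Lemma 5(c) turns (12) into
$$n(\mathbb E_{r+1}g-\mathbb E_rg)=\mathbb E_r[gZ_r]+o(1).\tag{14}$$

**Step 3: Change the centering.** For $2\le j\le J$ we have
$$\|w_j\|_{\rm op}\le Cn^{1-j}\|\Delta_j\|_{\rm op}=o(n^{-j/2}).\tag{15}$$
For $j=2$ this follows from $\eta_n\to0$. For $j\ge3$ it follows from Lemma 4 and $\log T=O(\log n)$.

The coefficient $(e^{r\Delta})_i$ is a fixed linear combination of symmetrized products of kernels $r\Delta_l$ of total degree $i$. For $i\le J$, each product has norm at most $Cn^{i/2}$ by (11).

Apply (10) to $w_j$. The term $i=0$ is $A_j^r(w_j)$. By Lemma 5(b) and (15), each term with $0<i<j$ has $L^2$ norm at most
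$$Cn^{(j-i)/2}\,\|w_j\|_{\rm op}\,n^{i/2}=o(1).$$
In the term $i=j$, each product with two or more factors contributes at most $Cn^{j/2}\|w_j\|_{\rm op}=o(1)$. What remains is $r\langle w_j,\Delta_j\rangle/j!$. Summing over $j$ gives
$$\big\|Z-Z_r-\tfrac rnd_n^2\big\|_{L^2(\mathbb P_r)}\to0.$$
Together with (14), this proves both claims. ∎

### D.2 Proof of Theorem 1

*(i)* It suffices to consider subsequences along which each $n^{1-j/2}\|\Delta_j\|$, $j\le J$, converges in $[0,\infty]$. Let $k$ be the first order whose limit is infinite, and put
$$W=n^{-k/2}A_k^0\big(\Delta_k/\|\Delta_k\|\big).$$
Lemma 5(b) gives $\mathbb E_0W^2\le C$. Because the lower orders have finite limits,
$$\|(e^{n\Delta})_i\|=O(n^{i/2})\ \ (i<k),\qquad\|(e^{n\Delta})_k-n\Delta_k/k!\|=O(n^{k/2}).$$
By (10) and Lemma 5(b), under $\mathbb P_n$ the statistic $W$ has bounded variance and mean $n^{1-k/2}\|\Delta_k\|/k!+O(1)\to\infty$. Chebyshev's inequality separates the two laws.

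*(ii)* Put $L_r=\exp\{(r/n)Z-(r/n)^2d_n^2/2\}$ and fix $b>1$. On the event $\{|Z|\le b\}$, the variables $L_r^{\pm1}$ are uniformly bounded, and
$$L_{r+1}^{-1}\Big(1+\frac{Z-(r/n)d_n^2}{n}\Big)=L_r^{-1}+O(n^{-2}).$$
Let $g$ be uniformly bounded and vanish outside this event. Lemma 2, applied to $g/L_{r+1}$, gives
$$\mathbb E_{r+1}[g/L_{r+1}]=\mathbb E_r[g/L_r]+o(1/n).$$
Summing yields $\mathbb E_r[g/L_r]=\mathbb E_0g+o(1)$, uniformly in $g$ and $r$. Replace $g$ by $gL_r$ and take the supremum over $g$ to get
$$\max_r\ \mathbb E_0\Big[\Big|\frac{d\mathbb P_r}{d\mathbb P_0}-L_r\Big|;\ |Z|\le b\Big]\to0.\tag{16}$$
Since $\mathbb P_0(|Z|>b)\le C/b^2$ and $b$ is arbitrary, the expansion of the log-likelihood ratio follows.

It remains to identify the limit of $Z$. Let $\mu$ be a subsequential weak limit of its law under $\mathbb P_0$. Take a continuous function $\chi$ with $\mathbf 1_{[-b+1,b-1]}\le\chi\le\mathbf 1_{[-b,b]}$, and let $r/n\to\theta\in[0,1]$. By (16) and $\mathbb E_rZ^2\le C$,
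$$\int\chi(z)\,e^{\theta z-\theta^2d^2/2}\,\mu(dz)=\lim\mathbb E_r\chi(Z)\in\big[1-C(b-1)^{-2},\,1\big].$$
Letting $b\to\infty$ gives $\int e^{\theta z}\mu(dz)=e^{\theta^2d^2/2}$ for all $\theta\in[0,1]$. A Laplace transform on an interval determines the law, so $\mu=N(0,d^2)$.

*(iii)* Pass to a subsequence along which $d_n\to d\in[0,\infty]$. If $d=\infty$, apply (i). Suppose now that $d<\infty$.

In the stationary case we must check that $\eta_n\to0$. The function $\Delta_1$ is constant and $nT\Delta_1^2\le C$. Write $\Delta_2(s,t)=c_\Delta(t-s)$. For fixed $\ell\le T/2$, Young's inequality, Cauchy–Schwarz and Lemma 1(d) give
$$\|\Delta_2\|_{\rm op}\le\int|c_\Delta|\le C\sqrt{\ell/T}\,\|\Delta_2\|+C\ell^{-q}.$$
Here $\|\Delta_2\|\le C$. Letting $T\to\infty$ and then $\ell\to\infty$ shows that $\eta_n\to0$.

Thus (ii) applies in both cases, and the log-likelihood ratio of $\mathbb P_n$ to $\mathbb P_0$ converges under $\mathbb P_0$ to $N(-d^2/2,d^2)$. The Neyman–Pearson lemma and Le Cam's third lemma give the claims about power. The formula for total variation follows from $d_{\rm TV}(\mathbb P_n,\mathbb P_0)=\mathbb E_0(1-d\mathbb P_n/d\mathbb P_0)_+$. ∎

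### D.3 Proof of Theorem 2

*(i)* Take $J=k$. Then $\eta_n=0$, $T=o(n^{J-1})$, and only order $k$ contributes to $d_n$. By Theorem 1 it suffices to show that
$$T^{-1}\big\langle\Delta_k,(\Sigma_Q^{-1})^{\otimes k}\Delta_k\big\rangle\to k!\,\sigma^2.\tag{17}$$
The bound $\|\Delta_k\|^2\le CT$ for all $T$ implies $\Delta^\circ\in L^2(\mathbb R^{k-1})$. Lemma 1(d) gives $c\in L^1$. The operator $\Sigma_Q$ is the compression to $[0,T)$ of the convolution operator with symbol $f$. Its spectral bounds hold for all $T$, so $1/C\le f\le C$. In particular $0<\sigma<\infty$.

Both sides of (17) change arbitrarily little, uniformly in $T$, under the following approximations:

- replacing $\Delta^\circ$ by a compactly supported function that is close in $L^2$;
- replacing $c$ by an even, compactly supported function that is close in $L^1$;
- replacing $x\mapsto1/x$ by a polynomial that is uniformly close on $[1/(2C),2C]$.

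After these replacements all operators have finite range. The ends of the window then affect the inner product by $O(1)$, and (17) is Plancherel's identity in the $k-1$ lag variables.

*(ii)* For $k\ge2$, choose a rational box on which $\Delta^\circ$ has nonzero integral, and let $v$ be the corresponding kernel in Definition 3. For $k=1$, take $v=1$. In both cases $\|v\|^2=O(T)$, and $T^{-1}\langle v,\Delta_k\rangle$ has a nonzero limit. Since $\Delta_j=0$ for $j<k$, equation (10) becomes
$$A_k^0(v)=A_k^n(v)+n\langle v,\Delta_k\rangle/k!.$$
Lemma 5(b), which places no restriction on $T$, bounds both $\mathbb E_0A_k^0(v)^2$ and $\mathbb E_nA_k^n(v)^2$ by $O(n^kT)$. The square of the constant term has order $n^2T^2$, and $n^2T^2/(n^kT)\to\infty$. The corresponding summand of $\mathrm{GS}_\infty$ therefore tends to infinity in $\mathbb P_n$-probability. ∎

## Appendix E. Proof of Proposition 1

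**Fading memory.** Let the hidden chain have generator $L$, with off-diagonal entries at least $L_*>0$. Given the events in $(t-r,t)$, the chain is a time-inhomogeneous Markov chain on that interval. Its rates are $L_{ij}\psi_j(s)/\psi_i(s)$, where $\psi_i(s)>0$ is the likelihood of the remaining events starting from state $i$. These rates do not depend on the law at time $t-r$.

Two independent copies in states $i\ne j$ meet at rate at least
$$L_*\big(\psi_j/\psi_i+\psi_i/\psi_j\big)\ge2L_*.$$
Any two filters at time $t$ therefore differ by at most $e^{-2L_*r}$ in total variation. Baxendale et al. (2004) obtain the analogous bound for the Wonham filter. It follows that the filter from the infinite past exists for every history. The conditional intensity is the filtered event rate, so Definition 1 holds with an exponential $\omega$.

**Mismatch of order $k$.** Take states $1,\dots,k$, with event rate $i$ in state $i$, and let $F=\operatorname{diag}(1,\dots,k)$. Let $e_0=1,e_1,\dots,e_{k-1}$ be the orthonormal polynomials for the uniform law on the states, with inner product $(\cdot,\cdot)$. Define
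$$Lv=(e_0,v)e_0-v,\qquad Nv=(e_{k-1},v)e_1,\qquad L'=L+\zeta N.$$
For small $\zeta\ne0$, both $L$ and $L'$ are generators with positive switching rates and uniform invariant law. Since $LN=NL=-N$ and $N^2=0$,
$$e^{sL'}=e^{sL}+\zeta se^{-s}N.$$
At ordered times with gaps $s_1,\dots,s_{j-1}$, the $j$-th factorial moment density is
$$\big(1,\ Fe^{s_1L}F\cdots e^{s_{j-1}L}F1\big),$$
and likewise for $L'$. Multiplication by $F$ raises the degree of a polynomial by one, up to degree $k-1$. The semigroup $e^{sL}$ preserves the degree, and $N$ annihilates degrees below $k-1$. The two densities therefore agree for $j<k$.

For $j=k$, their difference is
$$\zeta s_1e^{-s_1}\,(F1,e_1)\,(e_{k-1},v),\qquad v=Fe^{s_2L}F\cdots e^{s_{k-1}L}F1.$$
The polynomial $v$ has degree exactly $k-1$, so this is nonzero for $s_1>0$. Moments and cumulants first differ at the same order, so the mismatch has order $k$. ∎
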